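# SOAP Converges with One QR Step and Can Diverge with Exact Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022) showed that, on a fixed finite-sum problem, shuffled Adam converges once $\beta_2$ is close enough to 1. We study this question for SOAP, which runs Adam in a basis that follows the eigenvectors of running gradient covariances. The answer depends on how the eigenvectors are computed. Suppose each refresh of the basis uses $s$ warm-started QR steps; the published algorithm has $s=1$. We prove that SOAP with small stepsizes converges when $s(1-\beta_2)$ is small. It reaches a neighborhood of critical points in general, and its gradient tends to zero under the strong growth condition. This holds for every $\beta_1<1$, every data order and every refresh schedule, with no eigengap or bounded gradient assumption. Conversely, we give a single problem with convex objective on which randomly shuffled SOAP diverges whenever $\beta_2$ is near 1 and $s(1-\beta_2)$ is large. With exact eigenvectors, it diverges for *all* $\beta_2$ near 1. Adam's phase transition in $\beta_2$ therefore becomes a phase transition in $s(1-\beta_2)$, and our two results locate it up to problem-dependent constants. The main tool is a gap-free bound on the total rotation produced by QR steps.

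## 1 Introduction

We consider the finite-sum problem with a matrix variable,

$$\min_{W\in\mathbb R^{p\times q}} f(W)=\frac1n\sum_{i=1}^n f_i(W).$$

Adam (Kingma and Ba, 2015) can fail on such problems (Reddi et al., 2018). Zhang et al. (2022) observed that the counterexamples choose the problem after the hyperparameters. In the opposite order, they proved:

> *On a fixed problem satisfying strong growth, shuffled Adam converges for every $\beta_2$ close enough to 1.*

SOAP (Vyas et al., 2025) is a leading successor of Adam. It keeps moving averages of $GG^\top$ and $G^\top G$, where $G$ is the stochastic gradient, and runs Adam in their eigenbases. To save time, it replaces each eigendecomposition by one step of power iteration followed by a QR factorization.

One might expect the statement above to carry over, since a large $\beta_2$ makes the averages change slowly. But the eigenvectors of a slowly changing matrix can change quickly. When two eigenvalues are close, the eigenvectors are determined by which samples have already been seen in the current epoch. They are then correlated with the momentum and with the next sample, and increasing $\beta_2$ need not weaken this correlation. This leads to our question:

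> *On a fixed problem, does a large $\beta_2$ make SOAP converge?*

The answer is yes for the published algorithm and no for its exact version. Let $s$ be the number of QR steps per refresh, with $s=\infty$ denoting exact eigenvectors.

- **Convergence.** When $s(1-\beta_2)$ and the stepsizes are small, SOAP reaches a neighborhood of critical points, and the neighborhood vanishes as $s(1-\beta_2)\to0$. Under strong growth, the gradient tends to zero (Theorem 3.1).
- **Divergence.** On one fixed problem satisfying strong growth, randomly shuffled SOAP diverges whenever $\beta_2$ is near 1 and $s(1-\beta_2)$ is large (Theorem 3.3).
- **The role of $\epsilon$.** Adam's threshold on $\beta_2$ does not depend on the stabilizer $\epsilon$. This remains true for SOAP when $\beta_1=0$ (Corollary 3.2). For every $\beta_1>0$ it fails under cyclic order (Proposition 3.4).

The single QR step was introduced as an approximation. Our results show that it also supplies a convergence guarantee that the exact method lacks.

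## 2 Preliminaries

### 2.1 Review of SOAP

We write $\delta=1-\beta_2$ and use the Frobenius norm and inner product. A *QR step* on a positive semidefinite matrix $A$ replaces an orthogonal matrix $Q$ by any orthogonal $Q'$ such that $Q'^\top AQ$ is upper triangular. This definition allows singular $A$.

> **Algorithm 1 (SOAP).** Choose $W_1$, orthogonal $Q_1,R_1$, and $\epsilon>0$. Set $M_0,V_0,A_0,B_0$ to zero. In each epoch of $n$ steps, the indices $\tau_t$ form a permutation of $\{1,\dots,n\}$. For $t=1,2,\dots$:
>
> 1. $G_t=\nabla f_{\tau_t}(W_t)$ and $M_t=\beta_1M_{t-1}+(1-\beta_1)G_t$.
> 2. $V_t=\beta_2V_{t-1}+\delta\,(Q_t^\top G_tR_t)^{\circ2}$.
> 3. $N_t=Q_t\,\dfrac{Q_t^\top M_tR_t}{\sqrt{V_t}+\epsilon}\,R_t^\top$ and $W_{t+1}=W_t-\eta_tN_t$.
> 4. $A_t=\beta_2A_{t-1}+\delta G_tG_t^\top$ and $B_t=\beta_2B_{t-1}+\delta G_t^\top G_t$.
> 5. If $t$ is a refresh time, obtain $Q_{t+1}$ from $Q_t$ by $s$ QR steps on $A_t$, and $R_{t+1}$ from $R_t$ by $s$ QR steps on $B_t$. Otherwise keep both bases.

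The square, root and division in lines 2 and 3 are entrywise. For $s=\infty$, a refresh returns eigenvectors ordered by decreasing eigenvalue. The choice $s=1$, with refreshes at the multiples of a period $F$, gives Algorithms 3 and 4 of Vyas et al. (2025). Like that pseudocode, we omit bias correction and weight decay.

Some implementations sort the columns $u$ of $Q$ by decreasing $u^\top Au$ before a QR step, and permute $V$ accordingly. Our convergence results hold with or without sorting. The divergence results concern Algorithm 1 as written.

We use the assumptions of Zhang et al. (2022), normalized for an average.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*>-\infty$.

**Assumption 2.2.** There are $D_1\ge1$ and $D_0\ge0$ such that, for all $W$,
$$\sigma(W)^2:=\frac1n\sum_i\|\nabla f_i(W)\|^2\le D_1\|\nabla f(W)\|^2+D_0 .$$

The case $D_0=0$ is the *strong growth condition*.

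### 2.2 Related Works

Convergence for a fixed large $\beta_2$ was proved for RMSProp by Shi et al. (2021) and for shuffled Adam by Zhang et al. (2022). Zhang et al. (2026) add sampling with replacement. In these works the coordinates are fixed.

Li and Lin (2026) proved an $O(T^{-1/4})$ rate for SOAP with independent samples of bounded variance. They take $1-\beta_1$ of order $T^{-1/2}$ and set the stabilizer at the noise scale. The momentum is then an accurate estimate of the gradient, and any basis chosen from the past is allowed. Sun et al. (2026) subsume that note in a framework that also covers Conda and SPlus. To our knowledge, no earlier result treats shuffled SOAP with fixed $(\beta_1,\beta_2)$ or separates QR steps from exact eigenvectors.

The choice of refresh has been studied experimentally by Eschenhagen et al. (2025) and Khona et al. (2026). The former report a task on which exact eigenvectors give a better loss than one QR step, which is compatible with our worst-case result. For the low-rank method GaLore, He et al. (2025) prove non-convergence, and Thomas (2026) studies poorly determined subspaces. SOAP discards no directions, and its failure in Theorem 3.3 has a different cause.

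### 2.3 The Importance and Difficulties of Removing Eigengap Assumptions

With a uniform eigengap, perturbation theory would show that the basis moves slowly. Such a gap cannot be checked before training, and it fails whenever a covariance has two zero eigenvalues. It would also hide the difference between $s=1$ and $s=\infty$.

Without a gap, the QR iterates need not be near any eigenbasis, and a single step can turn a column by almost a right angle. Hence no useful bound holds for each individual refresh. We bound the total rotation instead.

## 3 Main Results

### 3.1 Convergence Results

Define
$$\Delta=f(W_1)-f^*+\frac{D_0}{L},\qquad \Gamma=\sqrt{5D_1L\Delta},\qquad \omega=\sqrt{s\delta}+\beta_1\,s\delta\,\frac{\Gamma}{\epsilon}.$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\beta_1\in[0,1)$. There are $c,C>0$, depending only on $(n,p,q,D_1,\beta_1)$, with the following property. Suppose that the stepsizes are positive and nonincreasing, and that*
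$$\omega\le c,\qquad \eta_1\le\frac{c\,\epsilon\,\delta^{5/2}}{L\log(e+\Gamma/\epsilon)}.\tag{1}$$
*Then, for all permutations, all refresh times and all $T\ge1$,*
$$\min_{t\le T}\|\nabla f(W_t)\|^2\le\frac{C\Delta(\Gamma+\epsilon)}{\sum_{t\le T}\eta_t}+C\omega D_0 .$$
*If $D_0=0$, then $\sum_t\eta_t\|\nabla f(W_t)\|^2\le C\Delta(\Gamma+\epsilon)$. If also $\sum_t\eta_t=\infty$, then $\nabla f(W_t)\to0$.*

**Remark 1: the choice of $\beta_1$ and $\beta_2$.** Fix the problem, $W_1$, $\epsilon$, $\beta_1$ and a finite $s$. Then $\omega\le c$ for all $\beta_2$ near 1, and $\omega\to0$ as $\beta_2\to1$. No hyperparameter depends on $T$. The constants are conservative, and we do not claim that they certify default settings.

**Remark 2: rates and stepsizes.** Under strong growth, the bound is $O(1/T)$ for a constant stepsize and $O(1/\sqrt T)$ for $\eta_t\propto1/\sqrt t$. Unlike Zhang et al. (2022), we require a small initial stepsize.

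Without momentum, the restriction on the initial stepsize disappears, and the threshold on $\beta_2$ depends on neither $\epsilon$ nor $W_1$.

**Corollary 3.2.** *Let $\beta_1=0$, $D_0=0$ and $s\delta\le c^2$. For any $W_1$, $\epsilon>0$ and $\eta>0$, the stepsizes $\eta_t=\eta/\sqrt t$ give $\sum_t\eta_t\|\nabla f(W_t)\|^2<\infty$ and $\nabla f(W_t)\to0$.*

### 3.2 Divergence Results

In this subsection, stepsizes are nonincreasing with $\sum_t\eta_t=\infty$. We say that SOAP *diverges* if $f(W_t)\to\infty$ while $\|\nabla f(W_t)\|$ stays equal to a positive constant.

**Theorem 3.3.** *Fix $\epsilon>0$, a refresh period $F\ge1$, and $\beta_1\in[0,1)$ with $\beta_1+\dots+\beta_1^F\ne F/2$. There are a problem on $\mathbb R^{2\times1}$, a point $W_1$, and constants $\delta_0,C_0>0$ such that:*

1. *$f$ is convex, and Assumptions 2.1 and 2.2 hold with $D_0=0$.*
2. *Let $\delta\le\delta_0$ and $s\delta\ge C_0$, where $s=\infty$ is allowed. With independent uniform permutations and any sufficiently small $\eta_1$, SOAP diverges with probability at least $0.99$.*

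For each $F$, our proof excludes exactly one value of $\beta_1$. The theorem covers, for example, $\beta_1=0$ and $(\beta_1,F)=(0.95,10)$.

Theorem 3.1 applies to the same problem and starting point. On that instance, with $\beta_2$ near 1 and small stepsizes, SOAP converges when $s(1-\beta_2)$ is below one constant and diverges when it is above another.

The next result shows that $\Gamma/\epsilon$ cannot be dropped from the threshold in Theorem 3.1.

**Proposition 3.4.** *For every $\beta_1\in(0,1)$ there are $L,D_1$ with the following property. For every $\beta_2\in[1/2,1)$, there is a problem with these constants, $n=5$, $p=q=2$, $D_0=0$ and $\Delta\le4$, on which SOAP with $s=F=1$, $Q_1=R_1=I$ and cyclic order diverges. This holds for every sufficiently small $\epsilon$ and, given $\epsilon$, every sufficiently small $\eta_1$.*

## 4 Reconciling Our Results with Zhang et al. (2022) and Li and Lin (2026)

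**Case I: $\beta_1$ tends to 1 with the horizon.** The momentum averages out the noise before the preconditioner is applied. This is why Li and Lin (2026) can allow arbitrary bases.

**Case II: $\beta_1$ is fixed.** The momentum stays noisy, and its errors must cancel across steps. Zhang et al. (2022) obtain this cancellation because Adam's preconditioner is nearly constant over an epoch. For SOAP the basis must also be stable, and Theorem 3.3 rules out a guarantee for arbitrary bases. The table summarizes this case under strong growth.

| Method | Hyperparameters | Behavior |
|---|---|---|
| Adam | $\beta_2$ large, any $\epsilon$ | converges (Zhang et al., 2022) |
| SOAP | $s(1-\beta_2)$ small, given $\epsilon$ | converges (Theorem 3.1) |
| SOAP | $s(1-\beta_2)$ large, or exact eigenvectors | can diverge (Theorem 3.3) |
| SOAP with $s=1$, $\beta_1>0$ | $\epsilon$ small, given $\beta_2$ | can diverge (Proposition 3.4) |

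## 5 Proof Ideas for the Convergence Result

We want the average of $\langle\nabla f(W_t),N_t\rangle$ over a long window to be positive. Two steps of the proof for Adam fail.

**Issue I: moving coordinates.** The cancellation of Zhang et al. (2022) uses the fact that a coordinate of the sampled gradients averages, over an epoch, to that coordinate of $\nabla f$. In SOAP, different samples are measured in different bases.

**Issue II: unbounded updates.** For Adam, $\beta_1<\sqrt{\beta_2}$ bounds every update independently of $\epsilon$. In SOAP, the momentum is expressed in the current basis, whereas $V_t$ was accumulated in earlier bases. The update can be of order $1/\epsilon$.

**Solution to Issue I.** Let $P$ and $P'$ project onto the first $k$ columns before and after a QR step on $A$. Then
$$\|A^{1/2}(P'-P)\|^2=\operatorname{tr}(AP')-\operatorname{tr}(AP).\tag{2}$$
So each rotation increases a bounded potential by its squared size. Updating $A_t$ can reduce this potential by at most a fraction $\delta$.

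**Lemma 5.1 (rotation budget).** *With the sign and label conventions of Appendix B, every gradient sequence and every interval $I$ of $H$ steps satisfy*
$$\sum_{t\in I}\|A_t^{1/2}(Q_{t+1}-Q_t)\|^2\le 8sp\,(1+\delta H)\max_{t\in I}\operatorname{tr}A_t .$$
*The same bound holds for $(B_t,R_t)$ with $q$ in place of $p$.*

Monotonicity of partial traces is classical for the QR algorithm and related flows (Deift et al., 1983; Brockett, 1991). We use its quantitative form (2) for a changing matrix. The weight $A_t^{1/2}$ is what we need, because it measures the effect of the rotation on the gradients.

**Solution to Issue II.** We replace both the gradient and the momentum by averages of the entries that $V_t$ has recorded. After division by $\sqrt{V_t}$, these averages are bounded in mean square. Only the product of the two replacement errors is divided by $\epsilon$, and Lemma 5.1 makes this product $O(\beta_1s\delta)$. The cancellation across epochs then follows by summation by parts, a standard device in stochastic approximation.

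## 6 Conclusions

For SOAP on a fixed finite sum, the analog of Adam's condition that $\beta_2$ be large is that $s(1-\beta_2)$ be small. One QR step meets this condition for large $\beta_2$, whereas exact eigenvectors can cause divergence for every large $\beta_2$. Our results are worst-case statements for a single weight matrix, and we report no experiments. We do not know whether the threshold must depend on $\epsilon$ under random shuffling, or whether a small initial stepsize is needed when $\beta_1>0$.

## Appendix A. Proofs of the Divergence Results

### A.1 From constant gradients to a smooth problem

**Lemma A.1.** *Let $X_1,\dots,X_n$ have mean $\mu\ne0$, and let $K>0$. Write $y=\langle\mu,W\rangle$ and $z_i=\langle X_i-\mu,W\rangle$. There is a problem with $f$ convex, $f^*=0$ and $D_0=0$ such that $\nabla f_i=X_i$ and $f=y-\frac12$ on*
$$\mathcal C_K=\{W:\ y\ge2,\ \max_i|z_i|\le Ky\}.$$
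*Its constants $L,D_1$ are bounded in terms of $n$, $K$, $\max_i\|X_i\|$ and $1/\|\mu\|$.*

*Proof.* Let $h(y)=y^2/2$ for $|y|\le1$ and $h(y)=|y|-\frac12$ otherwise. Take a smooth $\chi$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Take a smooth compactly supported $\zeta$ equal to 1 on $[-K,K]^n$. Set
$$f_i=h(y)+\chi(y)\,\zeta(z/y)\,z_i .$$
Since $\sum_iz_i=0$, we have $f=h(y)$. The function $\zeta(z/y)z_i$ is homogeneous of degree one, and $\chi'$ has compact support. Hence the second term has bounded first and second derivatives. It vanishes for $y\le1$, and $\|\nabla f\|=\|\mu\|$ for $y\ge1$. Both assumptions follow. ∎

We start at $W_1=4\mu/\|\mu\|^2$, where $y=4$. It suffices to run SOAP with the constant gradients $X_i$ and show that $W_t$ stays in $\mathcal C_K$ while $y\to\infty$.

### A.2 Proof of Theorem 3.3

**The example.** Identify $\mathbb R^{2\times1}$ with $\mathbb C$. Write $\hat z=z/|z|$, with $\hat0=0$. Define
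$$\pi^+=\frac1{1+\sqrt{3/4}},\qquad \pi^-=\frac1{1+\sqrt{9/4}},\qquad \alpha=\frac{\pi^++\pi^-}2,\qquad\gamma=\frac{\pi^+-\pi^-}2,$$
$$x=\frac1F\sum_{l=1}^F\beta_1^l,\qquad \lambda=\frac{\gamma\,(x-1/2)}{2\alpha}.$$
By hypothesis, $0<|\lambda|\le1/4$.

Let $m\ge2$ with $F\mid m+1$, and let $n=3m+3$. For each $w\in\{1,e^{\mathrm i\pi/3},e^{-\mathrm i\pi/3}\}$, take one *large* sample $\xi=w$ and $m$ *small* samples $\xi=-(1+\lambda)w/m$. The use of a few large gradients opposed by many small ones follows Reddi et al. (2018). Set $X_i=\epsilon\sqrt n\,\xi_i$. The numbers $w$ sum to 2 and their squares are the cube roots of unity, so
$$\sum_i\xi_i=-2\lambda,\qquad\sum_i\xi_i^2=0,\qquad\sum_i|\xi_i|\le7,\qquad \mu=-\frac{2\lambda\epsilon}{\sqrt n} .$$

Let $\psi_t$ be the square of the first column of $Q_t$. The two entries of $V_t/\epsilon^2$ are
$$v_t^\pm=n\delta\sum_{u\le t}\beta_2^{t-u}\,\tfrac12\Big(|\xi_{\tau_u}|^2\pm\operatorname{Re}\big(\psi_u\bar\xi_{\tau_u}^2\big)\Big).\tag{3}$$
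Define $\alpha_t,\gamma_t$ like $\alpha,\gamma$, with $v_t^+,v_t^-$ in place of $3/4,9/4$. They are bounded by 1, we have $\|N_t\|\le\sqrt n$, and
$$\frac{N_t}{\sqrt n}=\sum_{j=0}^{t-1}(1-\beta_1)\beta_1^j\big(\alpha_t\xi_{\tau_{t-j}}+\gamma_t\psi_t\bar\xi_{\tau_{t-j}}\big).\tag{4}$$

Let $Y_t=\sum_{u\le t}\beta_2^{t-u}\xi_{\tau_u}^2$. Up to a positive factor, $A_t$ is the map $z\mapsto\nu z+\delta Y_t\bar z$ for some $0<\nu\le1$. Its top eigenvector has square $\hat Y_t$, and its eigenvalue ratio is at most $1-\delta|Y_t|$. A refresh therefore multiplies the tangent of the angle between the first column and this eigenvector by at most $e^{-s\delta|Y_t|}$.

**Order of limits.** Condition on the history up to an epoch boundary $t_0$, and consider an epoch that begins $t_1$ steps later. The *inner limit* is $\delta\to0$, $s\delta\to\infty$, $\delta t_1\to\infty$, with $m$ fixed and uniformly in the history. The *double limit* is the inner limit, taken as a limsup of errors, followed by $m\to\infty$. Constants in $O(\cdot)$ may depend on $m$.

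**Step 1: only the current epoch determines the eigenvectors.** Let $S_t$ be the sum of $\xi_{\tau_u}^2$ over the current epoch up to time $t$. This epoch contributes $S_t+O(\delta)$ to $Y_t$.

Since $\sum_i\xi_i^2=0$, each completed epoch contributes a geometrically discounted term of size $O(\delta)$. For the epochs after $t_0$, these terms are independent and centered, with total variance $O(\delta)$. The earlier epochs contribute $O(\beta_2^{t_1})$. Thus $\max_t|Y_t-S_t|\to0$ in probability in the inner limit, where the maximum is over the current epoch. This also holds conditionally on the current permutation.

**Step 2: the distribution of $\hat S$.** Fix a lag $j\ge0$ and an integer $\ell>j$. Let the position of $t$ in its epoch, divided by $n$, tend to $\theta\in(0,1)$. In Steps 2 and 3, we condition on $\tau_{t-j}=i$. As $m\to\infty$:

- With probability tending to 1, no large sample other than $i$ falls in $[t-\ell,t]$. Each of the other large samples precedes this interval with limiting probability $\theta$.
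- For $u\in[t-\ell,t]$, the contributions of the small samples to $S_u$, multiplied by $m^{3/2}$, converge jointly to one nondegenerate rotation-invariant Gaussian. It is independent of which large samples precede the interval. This is the central limit theorem for sampling without replacement, applied given the positions of the large samples.

The large samples contribute a sum of distinct cube roots of unity, which is either zero or of modulus one. In the limit, $\hat S_u$ equals this sum if it is nonzero, and is uniform on the circle otherwise. Let $r$ be the last refresh time before $t$. Then, up to an error tending to zero,
$$\mathbb E\hat S_r=\begin{cases}(\mathbf 1\{r\ge t-j\}-\theta)\,\xi_i^2,& i\text{ large},\\ 0,& i\text{ small}.\end{cases}\tag{5}$$

Moreover, with probability tending to 1, the $S_u$ in this interval are nonzero and no two have opposite directions. Indeed, their limiting direction changes at most once, when $i$ is large. If it changes, either one of the two directions is uniform and independent of the other, or they are $60^\circ$ apart.

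**Step 3: the basis follows $\hat S$.** We show that $\psi_t-\hat S_r\to0$ in probability in the double limit.

Let $\mathcal D$ be the finite set of all $\pm\hat S$, where $S$ ranges over the nonzero subset sums of the $\xi_i^2$. Choose $0<\chi<1/m$ so that distinct points of $\mathcal D$ are more than $2\chi$ apart. Call a refresh at time $u$ *good* if $S_u\ne0$ and $|\psi_u+\hat S_u|\ge\chi$.

By Step 1 and the contraction of the tangent, every good refresh in the epoch yields $|\psi_{u+1}-\hat S_u|\le\chi$, with probability tending to 1 in the inner limit. The next refresh $u'$ is then good unless $S_{u'}=0$ or $\hat S_{u'}=-\hat S_u$. By Step 2, it suffices to find one good refresh among the last $J$ refreshes before time $t-j$.

At such a refresh $u$, the past determines $\psi_u$ and $S_{u-1}$. At most one point of $\mathcal D$ is within $\chi$ of $-\psi_u$, so the bad values of $S_u$ lie on one closed ray. The three types of small sample give three non-collinear values of $S_u$, so at least one type makes the refresh good. Outside an event of vanishing probability, the remaining samples are balanced and each type has conditional probability at least $1/4$. Hence all $J$ refreshes are bad with probability at most $(3/4)^J+o(1)$. Letting $J\to\infty$ proves the claim. In particular, (5) holds for $\mathbb E\psi_t$ in the double limit.

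**Step 4: the second moments.** Consider the sum over an epoch of the undiscounted summands in (3). Replace each $\psi_t$ by the corresponding $\hat S_r$, or by 0 if $r$ lies outside the epoch. By Step 3 with $j=0$, this changes the sum by an amount that tends to zero in $L^1$ in the double limit.

The modified sums are bounded and i.i.d. across epochs. By (5), averaged over $\theta$, their means tend to $\frac32(1\mp\frac12)$. Up to $O(\delta)$, $v_t^\pm$ is a weighted sum of past epoch sums, with weights $n\delta\beta_2^{nk}$ for $k\ge0$. In the inner limit, the total weight tends to 1 and the largest weight tends to zero. The weight of the epochs before $t_0+t_1/2$ also tends to zero. Chebyshev's inequality therefore gives
$$v_t^+\to3/4,\qquad v_t^-\to9/4$$
in probability in the double limit. The current epoch changes $v_t^\pm$ by only $O(\delta)$, so this remains true conditionally on $\tau_{t-j}=i$. Thus $\alpha_t\to\alpha$ and $\gamma_t\to\gamma$.

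**Step 5: the drift.** Sum (4) over the epoch, and condition on each value of $\tau_{t-j}$. For each $j$, the sum of the bracketed terms is bounded by 28, so we may pass to the limit separately for each $j$. The at most $j$ terms reaching into the previous epoch have vanishing expectation. A fraction $\min(j,F)/F$ of the times satisfy $r\ge t-j$, and
$$\sum_{j\ge0}(1-\beta_1)\beta_1^j\,\frac{\min(j,F)}F=x .$$
Using (5), $\int_0^1\theta\,d\theta=\frac12$ and $\sum_w w^2\bar w=2$, we obtain
$$\mathbb E\sum_{t\in\text{epoch}}\frac{N_t}{\sqrt n}\to-2\lambda\alpha+2\gamma\big(x-\tfrac12\big)=2\lambda\alpha .$$
Consequently, $\mathbb E\sum_{t\in\text{epoch}}\langle\mu,N_t\rangle\to-4\lambda^2\alpha\epsilon<0$.

Now fix a sufficiently large $m$. There are $\delta_0,C_0,T_0$ such that this expectation is at most $-2\lambda^2\alpha\epsilon$ whenever $\delta\le\delta_0$, $s\delta\ge C_0$ and $\delta t_1\ge T_0$.

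**Step 6: escape to infinity.** Fix such $\delta$ and $s$. Put $c_0=\lambda^2\alpha\epsilon/n$ and $C_2=\sqrt n\|\mu\|$. Divide time into blocks of length $H$, a large multiple of $n$. Let $Z_k=-\sum_{t\in\text{block }k}\langle\mu,N_t\rangle$, and let $\eta_{(k)}$ be the first stepsize in block $k$. Then $|Z_k|\le C_2H$. If $H$ is large enough, Step 5 gives $\mathbb E[Z_k\mid\text{past}]\ge c_0H$.

Let $a=c_0/(C_2^2H\eta_1)$. By Hoeffding's lemma,
$$\exp\Big(a\sum_{k\le k'}\eta_{(k)}\big(c_0H/2-Z_k\big)\Big)$$
is a supermartingale in $k'$. By the maximal inequality, all the sums in the exponent are at most 1 with probability at least $1-e^{-a}$. Restoring the true stepsizes and an incomplete last block costs at most $3C_2H\eta_1$, since the decrements of $\eta_t$ telescope. Thus, for small $\eta_1$, with probability at least $0.99$,
$$\langle\mu,W_{T+1}\rangle\ge2+\frac{c_0}2\sum_{t\le T}\eta_t\qquad\text{for all }T.$$
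Also $\|W_{T+1}\|\le\|W_1\|+\sqrt n\sum_{t\le T}\eta_t$. Hence the iterates stay in $\mathcal C_K$ for a $K$ that does not depend on $\delta$, $s$ or the stepsizes. Lemma A.1 completes the proof. ∎

### A.3 Proof of Proposition 3.4

For $r\in[0,1]$, take
$$X_1=\begin{pmatrix}16&0\\0&0\end{pmatrix},\qquad X_2=\begin{pmatrix}-8(1+\beta_1)&0\\0&0\end{pmatrix},\qquad X_{2+j}=\begin{pmatrix}0&x_j\\0&1\end{pmatrix},$$
where $(x_1,x_2,x_3)=(1,\,-\beta_2-r,\,\beta_2r)$. Each $B_t$ is diagonal with positive first entry, so $R_t=I$ up to signs. During every epoch, the off-diagonal entry of $A_t$ takes the values $0,0,\delta,-r\delta,0$. Since $\beta_2^4\ge1/16$, the entries of $A_t$ satisfy $|A_{12}|\le A_{11}/16$ and $A_{22}\le A_{11}/4$.

**The basis.** A QR step changes the slope $\varphi$ of the first column of $Q_t$ by
$$\varphi\mapsto\frac{A_{12}+A_{22}\varphi}{A_{11}+A_{12}\varphi}.$$
This map sends $[-1,1]$ into itself and has Lipschitz constant at most $1/2$. The matrices $A_t$ approach a periodic sequence $A^{(1)},\dots,A^{(5)}$. The slopes therefore approach the unique periodic orbit of the limiting maps.

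The ratio $A^{(4)}_{22}/A^{(3)}_{11}$ is continuous in $r$ and lies in $(0,1/4]$. Choose $r$ equal to this ratio, by the intermediate value theorem. Substitution shows that the limiting slopes used at the five steps are $0,0,0,\varphi_*,0$, where $\varphi_*=\delta/A^{(3)}_{11}>0$.

**The drift.** Only $X_1$ and $X_2$ can contribute to $(V_t)_{21}$, and they are sampled when the limiting slope is zero. Thus $(V_t)_{21}\to0$. The other three entries have positive periodic limits that do not depend on $\epsilon$. At the fourth step, the first column of $M_t$ tends to $(m_*,0)^\top$, where
$$m_*=-\frac{8\beta_1^2(1-\beta_1)^2}{1-\beta_1^5}<0 .$$
At the other steps, the $(2,1)$ entry of the rotated momentum tends to zero. Hence the epoch average of $N_t$ has a limit $\bar N$ with
$$\lim_{\epsilon\to0}\epsilon\,\langle X_i,\bar N\rangle=\frac{m_*\varphi_*^2}{5(1+\varphi_*^2)}\,(X_i)_{11}.$$
Since $\mu_{11}=8(1-\beta_1)/5>0$, for small $\epsilon$ we have
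$$\langle\mu,\bar N\rangle<0,\qquad|\langle X_i-\mu,\bar N\rangle|\le K_0\,|\langle\mu,\bar N\rangle|,$$
where $K_0$ depends only on $\beta_1$.

We have $\sum_{t\le T}(N_t-\bar N)=o(T)$. For every $\theta>0$, summation by parts then gives
$$\Big\|W_{T+1}-W_1+\bar N\sum_{t\le T}\eta_t\Big\|\le\theta\sum_{t\le T}\eta_t+C_\theta\,\eta_1 .$$
Choose $\theta$ and then $\eta_1$ small. The iterates stay in $\mathcal C_K$, with $K$ depending only on $\beta_1$, and $y\to\infty$. Finally, $\|X_i\|\le16$ and $\|\mu\|\ge3/5$, so the constants in Lemma A.1 do not depend on $\beta_2$ or $\epsilon$. ∎

## Appendix B. Notation and Useful Lemmas for the Convergence Analysis

Changing the sign of a basis vector affects neither $V_t$ nor $N_t$. We choose signs so that each column has a nonnegative inner product with its value before the QR step. If sorting is used, each column keeps its label when moved. We index $Q_t$, $R_t$ and $V_t$ by these labels, so lines 2 and 3 of Algorithm 1 hold unchanged.

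### B.1 Proof of Lemma 5.1

Let $P_k$ project onto the first $k$ columns of $Q$, in their stored order. Define
$$\Phi(A,Q)=\sum_{k=1}^p\operatorname{tr}(AP_k)\in[0,\,p\operatorname{tr}A].$$
A QR step satisfies $P_k'AP_k=AP_k$. Therefore
$$\|A^{1/2}(P_k'-P_k)\|^2=\operatorname{tr}(AP_k')+\operatorname{tr}(AP_k)-2\operatorname{tr}(P_k'AP_k)=\operatorname{tr}(AP_k')-\operatorname{tr}(AP_k),$$
which is (2).

Let $u,u'$ be the $k$-th columns before and after the step, and let $\theta=\langle u,u'\rangle\ge0$. We have
$$(u'u'^\top-uu^\top)(u+u')=(1+\theta)(u'-u),\qquad\|u+u'\|^2=2(1+\theta).$$
Hence $\|A^{1/2}(u'-u)\|^2\le2\|A^{1/2}(u'u'^\top-uu^\top)\|^2$. Since $uu^\top=P_k-P_{k-1}$, summing over $k$ and using (2) gives
$$\|A^{1/2}(Q'-Q)\|^2\le8\big(\Phi(A,Q')-\Phi(A,Q)\big).$$
By the rearrangement inequality, sorting does not decrease $\Phi$. Applying Cauchy–Schwarz to the $s$ steps of a refresh, we get
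$$\|A_t^{1/2}(Q_{t+1}-Q_t)\|^2\le8s\big(\Phi(A_t,Q_{t+1})-\Phi(A_t,Q_t)\big).$$
This also holds when there is no refresh. Finally, $A_{t+1}\succeq\beta_2A_t$ implies $\Phi(A_{t+1},Q_{t+1})\ge(1-\delta)\Phi(A_t,Q_{t+1})$. Summing over $I$ proves the lemma. ∎

### B.2 The gradients change slowly

From now on, $C$ denotes constants that depend only on $(n,p,q,D_1,\beta_1)$ and not on $c$. Let $H$ be the least multiple of $n$ with
$$H\ge\delta^{-2}\log(e+9n\Gamma^2/\epsilon^2),$$
and let $\kappa=2\sqrt nL\eta_1/\epsilon$. If $c$ is small enough, (1) implies
$$s\delta\le1,\qquad\delta\le\min\Big\{\frac1{8n},\frac{1-\beta_1}2\Big\},\qquad\kappa H\le\frac{\sqrt\delta}4,\qquad\frac{9n\Gamma^2H\eta_1}{\epsilon}\le\Delta.\tag{6}$$

Write $\sigma_t=\sigma(W_t)$ and $\nu_t=\operatorname{tr}A_t=\operatorname{tr}B_t$. Note that $\nu_t$ is also the sum of the entries of $V_t$. Call time $t$ *calibrated* if $\|M_t\|\le2\sqrt n\sigma_t$ and $\nu_t\le2n\sigma_t^2$. Since $\|G_t\|\le\sqrt n\sigma_t$, time 1 is calibrated.

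**Lemma B.1.** *If $t$ is calibrated, then so is $t+1$, and*
$$|\sigma_{t+1}-\sigma_t|\le L\|W_{t+1}-W_t\|\le\frac{2\sqrt nL\eta_t}{\epsilon}\,\sigma_t\le\kappa\sigma_t .$$

*Proof.* The function $\sigma$ is $L$-Lipschitz and $\|N_t\|\le\|M_t\|/\epsilon$, which gives the display. Thus $\sigma_t\le\sigma_{t+1}/(1-\kappa)$. The recursions for $M$ and $\nu$ then preserve calibration provided that
$$2\beta_1\le(1+\beta_1)(1-\kappa),\qquad2\beta_2\le(1+\beta_2)(1-\kappa)^2 .$$
Both inequalities follow from (6), which gives $\kappa\le\delta/4$. ∎

## Appendix C. Proof of Theorem 3.1

We divide time into windows of $H$ steps. We first prove a descent inequality for one window and then sum over the windows.

### C.1 Descent over one window

In this subsection, we renumber the steps of a window as $1,\dots,H$. Put
$$X_i=\nabla f_i(W_1),\qquad\mu=\nabla f(W_1),\qquad\sigma=\sigma(W_1),$$
$$b=3\sqrt n\,\sigma,\qquad r=\sqrt{s\delta}\,b,\qquad\Lambda=\frac b{b+\epsilon}.$$

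**Lemma C.1.** *There is $C_1=C_1(n,p,q,\beta_1)$ such that, if $\sigma\le\Gamma$, then*
$$f(W_{H+1})\le f(W_1)-\eta_1H\,\frac{\|\mu\|^2/2-C_1\omega\sigma^2}{b+\epsilon}+(\eta_1-\eta_{H+1})\frac{Hb^2}\epsilon .$$

*Proof.* By Lemma B.1 and (6), throughout the window,
$$L\|W_t-W_1\|\le\big((1+\kappa)^H-1\big)\sigma\le\sqrt\delta\,\sigma .\tag{7}$$
It follows that $\|\nabla f(W_t)\|$, $\|G_t\|$, $\|M_t\|$ and $\sqrt{\nu_t}$ are at most $b$. The momentum $M_0$ just before the window also has norm at most $b$.

Write $U_tX=Q_t^\top XR_t$, $g_t=U_tG_t$ and $h_t=\sqrt{V_t}+\epsilon$. Products and quotients of rotated matrices are entrywise. For a sequence $z$, define $[z]^2=H^{-1}\sum_{t=1}^H\|z_t\|^2$.

**Step 1: rotation has little effect on the gradients.** Let $\rho_t=\max_i\|(U_{t+1}-U_t)X_i\|$, with $\rho_t=0$ for $t\le0$.

Suppose $t\ge1/\delta$. The last $\lfloor1/\delta\rfloor$ steps contain at least $1/(2n\delta)$ complete epochs, and each of these steps has weight at least $\delta/4$ in $A_t$. So every sample has total weight at least $1/(8n)$ among these steps. By (7), $X_iX_i^\top\preceq2G_uG_u^\top+2\delta\sigma^2I$ whenever $\tau_u=i$. Averaging with the weights gives
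$$X_iX_i^\top\preceq16nA_t+2\delta\sigma^2I,$$
and likewise $X_i^\top X_i\preceq16nB_t+2\delta\sigma^2I$. Hence
$$\rho_t^2\le C\Big(\|A_t^{1/2}(Q_{t+1}-Q_t)\|^2+\|B_t^{1/2}(R_{t+1}-R_t)\|^2+\delta\sigma^2\Big).$$
For $t<1/\delta$, we use $\rho_t\le2b$. Lemma 5.1 and $H\ge\delta^{-2}$ now yield $[\rho]\le Cr$. Also, (7) gives
$$\|U_tG_u-g_u\|\le\rho_u+\dots+\rho_{t-1}+2\sqrt\delta\,\sigma\qquad(1\le u<t).\tag{8}$$

**Step 2: averages of the recorded entries.** Let $m_t=(1-\beta_1)\sum_{u=1}^t\beta_1^{t-u}g_u$. Let $a_t$ be the mean of $g_u$ over the epoch preceding that of $t$, with $a_t=0$ for $t\le n$. Define the errors
$$e_t=U_t\nabla f(W_t)-a_t,\qquad e_t'=U_tM_t-m_t .$$
Every epoch uses each sample once. Thus (7) and (8) give
$$\|e_t\|\le b\,\mathbf 1\{t\le n\}+\sum_{l=1}^{2n}\rho_{t-l}+4\sqrt\delta\,\sigma,$$
$$\|e_t'\|\le\beta_1^tb+\sum_{l\ge1}\beta_1^l\rho_{t-l}+2\beta_1\sqrt\delta\,\sigma .$$
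For $t\ge2$, we also have $\|a_t-a_{t-1}\|\le\|e_t\|+\|e_{t-1}\|+\rho_{t-1}+2\sqrt\delta\,\sigma$. The triangle inequality for $[\cdot]$ gives
$$[e]\le Cr,\qquad[e']\le C\beta_1r,\qquad[a_t-a_{t-1}]\le Cr,\qquad[a]\ge\|\mu\|-Cr.\tag{9}$$

Let $y_t=\sum_{u=1}^t(m_u-a_u)$. If $t$ is the $k$-th step of its epoch, this sum telescopes to
$$y_t=g_{t-k+1}+\dots+g_t+(n-k)a_t-\frac{\beta_1}{1-\beta_1}m_t.\tag{10}$$

**Step 3: bounds after normalization.** We use the standard logarithmic estimate for adaptive methods (see Défossez et al., 2022). For one entry, put $w_t=V_t+\epsilon^2\le h_t^2$. Then
$$\frac{\delta g_t^2}{w_t}\le1-\frac{\beta_2w_{t-1}}{w_t}\le\log\frac{w_t}{\beta_2w_{t-1}}.$$
The right side sums to at most $\log(1+b^2/\epsilon^2)+2\delta H\le3\delta H$. Combining this with $\delta g_t^2\le h_t^2$ and $\|g_t/h_t\|\le b/\epsilon$, we obtain
$$[g/h]\le C\Lambda,\qquad\|g_t/h_t\|\le C\Lambda/\sqrt\delta .$$

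Let $z_t$ be any of $a_t$, $m_t$, $y_t$ or $y_{t-1}$. By the definitions and (10), entrywise,
$$|z_t|\le\sum_{j=0}^{t-1}\big(\mathbf 1\{j\le2n\}+\beta_1^j\big)\,|g_{t-j}|.$$
We have $h_t\ge\beta_2^{j/2}h_{t-j}$. By (6), the coefficients above, multiplied by $\beta_2^{-j/2}$, sum to at most $C$. Hence
$$[z/h]\le C\Lambda,\qquad\|z_t/h_t\|\le C\Lambda/\sqrt\delta.\tag{11}$$

**Step 4: the first-order term.** Expand
$$\langle\nabla f(W_t),N_t\rangle=\Big\langle a_t,\frac{a_t}{h_t}\Big\rangle+\Big\langle y_t-y_{t-1},\frac{a_t}{h_t}\Big\rangle+\Big\langle e_t,\frac{m_t}{h_t}\Big\rangle+\Big\langle e_t',\frac{a_t}{h_t}\Big\rangle+\Big\langle e_t,\frac{e_t'}{h_t}\Big\rangle .$$
Since the entries of $h_t$ are at most $b+\epsilon$, (9) shows that the first term has average at least $(\|\mu\|^2/2-Cr^2)/(b+\epsilon)$. By (9), (11) and Cauchy–Schwarz, the last three terms have average at most $Cr\Lambda+C\beta_1r^2/\epsilon$ in absolute value.

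Summation by parts turns the sum of the second terms into
$$\Big\langle\frac{y_H}{h_H},a_H\Big\rangle-\sum_{t=2}^H\Big\langle\frac{y_{t-1}}{h_t},\ a_t-a_{t-1}+\frac{a_{t-1}}{h_{t-1}}(h_{t-1}-h_t)\Big\rangle .$$
Entrywise, $|h_t-h_{t-1}|\le\sqrt{|V_t-V_{t-1}|}\le\sqrt\delta\,b\le r$. By (9) and (11), the expression divided by $H$ is at most
$$\frac{C\Lambda b}{\sqrt\delta H}+C\Lambda(r+\Lambda r)\le Cr\Lambda$$
in absolute value.

Since $\sigma\le\Gamma$ and $s\delta\le1$,
$$\frac{r^2}{b+\epsilon}+r\Lambda+\frac{\beta_1r^2}\epsilon\le\frac{C\omega\sigma^2}{b+\epsilon}.\tag{12}$$
We conclude that
$$\frac1H\sum_{t=1}^H\langle\nabla f(W_t),N_t\rangle\ge\frac{\|\mu\|^2/2-C\omega\sigma^2}{b+\epsilon}.$$

**Step 5: descent.** By (9) and (11), $[N]\le C\Lambda+C\beta_1r/\epsilon$. Since $L\eta_1\le\sqrt\delta\,\epsilon$, (12) gives $L\eta_1[N]^2\le C\omega\sigma^2/(b+\epsilon)$. Smoothness gives
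$$f(W_{H+1})\le f(W_1)-\sum_{t=1}^H\eta_t\langle\nabla f(W_t),N_t\rangle+\frac L2\eta_1^2H[N]^2 .$$
Replacing $\eta_t$ by $\eta_1$ in the sum costs at most $(\eta_1-\eta_{H+1})Hb^2/\epsilon$. This proves the lemma. ∎

### C.2 Summing over the windows

We return to the original numbering. Let $\mu_{(k)}$, $\sigma_{(k)}$ and $\eta_{(k)}$ be the values at the start of window $k$. Decrease $c$ so that $C_1cD_1\le1/8$. Call window $k$ *active* if $\|\mu_{(k)}\|^2\ge8C_1\omega D_0$. In an active window, Assumption 2.2 gives
$$\|\mu_{(k)}\|^2/2-C_1\omega\sigma_{(k)}^2\ge\|\mu_{(k)}\|^2/4 .$$

Suppose that the first $K$ windows are active. We show by induction that Lemma C.1 applies to each of them. If it applies to all windows before $k$, its last terms sum to at most $9n\Gamma^2H\eta_1/\epsilon\le\Delta$. Hence $f-f^*\le2\Delta$ at the start of window $k$. Smoothness gives $\|\mu_{(k)}\|^2\le4L\Delta$, and so $\sigma_{(k)}^2\le4D_1L\Delta+D_0\le\Gamma^2$, as required.

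Summing Lemma C.1 now yields
$$\sum_{k\le K}\eta_{(k)}H\,\|\mu_{(k)}\|^2\le8\Delta\,(3\sqrt n\,\Gamma+\epsilon).\tag{13}$$
Consider the windows that start by time $T$. If one is inactive, then $\min_{t\le T}\|\nabla f(W_t)\|^2\le8C_1\omega D_0$. Otherwise (13) applies, and $\sum_k\eta_{(k)}H\ge\sum_{t\le T}\eta_t$. This proves the first claim.

If $D_0=0$, every window is active. Within window $k$, (7) gives $\|\nabla f(W_t)\|\le\sigma_t\le2\sqrt{D_1}\,\|\mu_{(k)}\|$. Thus (13) implies $\sum_t\eta_t\sigma_t^2\le C\Delta(\Gamma+\epsilon)$. By Lemma B.1, the increments of $\sigma_t^2$ are then absolutely summable, so $\sigma_t$ converges. When $\sum_t\eta_t=\infty$, its limit must be zero. ∎

### C.3 Proof of Corollary 3.2

When $\beta_1=0$, we have $\omega=\sqrt{s\delta}$ and $\|N_t\|\le\sqrt{pq/\delta}$. Thus $\|W_t\|=O(\sqrt t)$ and $f(W_t)-f^*=O(t)$. For every sufficiently large $t$, condition (1) therefore holds with $(W_t,\eta_t)$ in place of $(W_1,\eta_1)$. For $\beta_1=0$, the proof of Theorem 3.1 uses the zero initialization only to ensure that the first step is calibrated.

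If some sufficiently large time is calibrated, then all later times are calibrated by Lemma B.1. We then apply the proof of Theorem 3.1 from the start of the next epoch.

Otherwise, $\nu_t>2n\sigma_t^2\ge2\|G_t\|^2$ for all large $t$. The recursion for $\nu_t$ gives $\nu_t\le\frac{1-\delta}{1-\delta/2}\,\nu_{t-1}$. Hence $\nu_t$ and $\sigma_t$ decay geometrically, and both conclusions follow. ∎
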